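# DUALITY IN LINEAR-QUADRATIC CONTROL: A SPLITTING CONDITION AND AN EXACT CRITERION FOR TIME-INVARIANT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rockafellar's duality theorem for intertemporal linear-quadratic programming assumes that in one of the two problems all constraints involving the state have been replaced by finite penalties. Equality of the optimal values is proved here under a splitting condition that allows state constraints and noncoercive controls in both problems at once. One problem must be feasible, and time-varying coefficients must obey uniformity estimates. For constant matrices and control sets, with everywhere finite endpoint penalties, the condition is exact: it holds if and only if no gap occurs for any square-integrable linear terms, any such endpoint data and any control sets with the given recession cones. It then reduces to two inclusions that are independent of the horizon and can be tested in finitely many steps. For linear programs in inequality form these become a rank condition on part of the transfer matrix.

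**Key words.** linear-quadratic programming, dual control problems, duality gap, state constraints, continuous-time programming

**AMS subject classifications.** 49N15, 49N10, 90C46, 93B27

**1. Introduction.** Dual linear-quadratic programs in finite dimensions have the same optimal value unless both are infeasible. No constraint qualification is needed. In continuous time this fails even with a single state variable, and it is natural to ask which control systems retain the finite-dimensional property.

Rockafellar [1] introduced a symmetric pair of control problems $(\mathcal P)$, $(\mathcal Q)$ with linear dynamics, polyhedral constraints and piecewise linear-quadratic costs. His main theorem [1, Thm. 6.3] gives $\inf(\mathcal P)=\max(\mathcal Q)$ under the *primal finiteness condition*, that the penalty functions in $(\mathcal P)$ are finite everywhere. A *dual finiteness condition* gives the mirror result. The theory was extended to general convex costs in [2], again under finiteness assumptions.

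Hard constraints have been treated by other means. Tyndall [3], Levinson [4] and Grinold [5] imposed sign or boundedness conditions on continuous-time linear programs. The theory of convex problems of Bolza covers problems without state constraints [6]. It also covers state constraints under interiority assumptions, once arcs of bounded variation are admitted; see Rockafellar [7] and Pennanen and Perkkiö [8]. Pullan [9] obtained duality for separated linear programs with bounded controls and an enlarged dual. Shindin and Weiss [10] dispensed with Slater's condition for measure-valued controls, constant kernels and data affine in time. In these theorems equality of the values comes together with attainment on at least one side, possibly in an enlarged space.

We keep ordinary controls and do not insist on attainment. Our hypothesis is that $\mathbb R^n$ splits into a subspace $S(t)$, nondecreasing in $t$, along which the primal system can absorb displacements of its state, and the complement $S(t)^\perp$, along which the dual system can do so. The two finiteness conditions fall under the extreme cases $S\equiv\mathbb R^n$ and $S\equiv\{0\}$. In between, both state constraint sets may have empty interior and both optimal values may be unattained.

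Finite-dimensional tools are collected in §2, and the splitting condition is formulated in §3. Time-invariant systems are analyzed in §4, and examples follow in §5. The main results are in §6. Theorem 6.3 shows that a splitting, together with uniformity estimates that are automatic for constant coefficients, excludes a gap unless both problems are infeasible. It contains the duality and existence assertions of [1, Thm. 6.3]. Theorem 6.5 is the converse for constant coefficients and finite endpoint penalties. In that setting no hypothesis on the matrices and the recession cones of the control sets can be weaker.

The linear case shows the nature of the answer. Suppose the running costs are linear, the endpoint penalties are finite, and the constraints are
$$\dot x=Ax+Bu+b(t),\qquad Cx+Du\ge q(t),\qquad u\ge0 .$$
Let $\alpha$ be the largest support of a vector $z\ge0$ with $Dz\ge0$. Let $\alpha'$ be the largest support of a vector $z'\ge0$ with $D^*z'\le0$, where $*$ denotes the transpose. Form $\bar B,\bar C,\bar D$ by keeping the columns of $B,D$ in $\alpha$ and the rows of $C,D$ in $\alpha'$. Corollary 6.6 says that no choice of the remaining data produces a gap if and only if
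$$\operatorname{rank}\big(\bar D+\bar C(\lambda I-A)^{-1}\bar B\big)=\operatorname{rank}\bar D\quad\text{for all large }\lambda. \tag{1.1}$$

Several ideas are borrowed. Absence of a gap over a whole class of data has been characterized for static problems by Ernst and Volle [11] and Pataki [12]. Displacements of the state are the perturbations underlying Bolza duality [6]. In §4 we combine Jeroslow's linear programming over rational functions [13] with facial reduction [14] and the weakly unobservable subspace of geometric control theory [15]. The rational pairs used there are a sign-constrained version of those of Hautus [16]. Geometric methods were applied to constrained controllability by Heemels and Camlibel [17].

**2. Tools from finite dimensions.** Let $V\subset\mathbb R^\ell$ be a nonempty convex polyhedron and $Q$ a symmetric positive semidefinite matrix. Write $|v|_Q^2=v\cdot Qv$ and
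$$\rho(s)=\rho_{V,Q}(s)=\sup_{v\in V}\{s\cdot v-\tfrac12|v|_Q^2\}. \tag{2.1}$$
By [1, §2] the effective domain of $\rho$ is the polyhedral cone $L=(\operatorname{rc}V\cap\operatorname{nl}Q)^\circ$, and the supremum is attained for $s\in L$. Here rc, nl and $\circ$ denote recession cone, null space and polar. Let $v_s$ be the maximizer of least norm. For $s,s'\in L$,
$$\rho(s')\ge\rho(s)+v_s\cdot(s'-s), \tag{2.2}$$
$$\rho(s)+\rho(s')-2\rho\big(\tfrac12(s+s')\big)\ge\tfrac14|v_s-v_{s'}|_Q^2. \tag{2.3}$$
The first inequality is immediate. For the second, optimality of $v_s$ gives $\rho(s)\ge s\cdot v-\frac12|v|_Q^2+\frac12|v_s-v|_Q^2$ for all $v\in V$. Add the same inequality for $s'$ and take $v=v_{(s+s')/2}$.

PROPOSITION 2.1. (a) *There is a constant $\kappa$ such that*
$$|v_s|\le\kappa(1+|v_s|_Q)\quad\text{for all }s\in L. \tag{2.4}$$
(b) *If $V(t)$ and $Q(t)$ depend continuously on $t\in[0,T]$ and $L(t)=\mathbb R^\ell$ for all $t$, one constant serves for all $t$.*

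*Proof.* (a) Put $z=Qv_s$. On the polyhedron $\{v\in V\mid Qv=z\}$ the quadratic term in (2.1) is constant. The face on which $s\cdot v$ is greatest therefore consists of maximizers in (2.1). It contains a minimal face, which is the solution set of $Qv=z$ and some of the inequalities defining $V$, written as equations. There are finitely many such systems, so this set has a point of norm at most a constant times $1+|z|$. Finally $|z|\le\|Q\|^{1/2}|v_s|_Q$.

(b) Otherwise there are $t_j\to t$ and $v_j\in V(t_j)$ with $|v_j|>j(1+|v_j|_{Q(t_j)})$ and $v_j/|v_j|\to w$. Then $Q(t)w=0$. Choose $\bar v_j\in V(t_j)$ converging to some $\bar v\in V(t)$. For $r>0$ and large $j$ the points $\bar v_j+r(v_j-\bar v_j)/|v_j|$ lie in $V(t_j)$, so $\bar v+rw\in V(t)$. Thus $0\ne w\in L(t)^\circ$, a contradiction. □

For any $\bar v\in V$ we have $\frac12|v_s|_Q^2\le s\cdot(v_s-\bar v)+\frac12|\bar v|_Q^2$. Hence (2.4) implies
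$$|v_s|\le\kappa'(1+|s|),\qquad|\rho(s)|\le\kappa'(1+|s|^2)\quad\text{for }s\in L, \tag{2.5}$$
where $\kappa'$ depends only on bounds for $\kappa$, $|\bar v|$ and $\|Q\|$.

Next let $\mathbb R(\lambda)$ be the field of real rational functions, ordered by their sign for large $\lambda$. Farkas' lemma and linear programming duality hold in this field [13]. An element is *proper* if it is bounded as $\lambda\to\infty$, or equivalently if it is $o(\lambda)$.

PROPOSITION 2.2. *Let $Rz\ge r$ be a finite system over $\mathbb R(\lambda)$. Suppose that for all large real $\lambda$ there are real vectors $z_\lambda=o(\lambda)$ satisfying it up to exponentially small errors. Then it has a proper rational solution.*

*Proof.* Every rational vector $\pi\ge0$ satisfies $\pi\cdot r\le(R^*\pi)\cdot z_\lambda+o(1)$. This excludes $R^*\pi=0$, $\pi\cdot r=1$, so the system is solvable. Let $z$ minimize $\|z\|_1$ over its solutions. Duality provides $\pi\ge0$ with $\|R^*\pi\|_\infty\le1$ and $\|z\|_1=\pi\cdot r$. Hence $\|z\|_1=o(\lambda)$. □

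A proper $g$ is the sum of $g(\infty)$ and the Laplace transform of an analytic function $h$, its *kernel*. It acts on $\mathcal L^1[0,T]$ and $\mathcal L^2[0,T]$ by
$$g[\varphi](t)=g(\infty)\varphi(t)+\int_0^th(t-\tau)\varphi(\tau)\,d\tau .$$
Products correspond to compositions, and $1/\lambda$ corresponds to integration.

PROPOSITION 2.3. *If $g>0$ is proper, then for all large real $\mu$ the kernel of $\lambda g/(\lambda-\mu)$ is positive on $(0,T]$. In particular this function acts as a positivity-preserving operator.*

*Proof.* We have $g(\infty)\ge0$. Integration by parts shows that the kernel in question is
$$e^{\mu t}\Big[\mu g(\infty)+h(0)+\int_0^te^{-\mu\tau}\dot h(\tau)\,d\tau\Big].$$
The integral tends to $0$ uniformly as $\mu\to\infty$. This settles the cases $g(\infty)>0$ and $g(\infty)=0<h(0)$. Otherwise $g(\infty)=h(0)=0$. The first nonzero Taylor coefficient of $h$ is then positive, so $\dot h>0$ on some interval $(0,2\varepsilon]$. The integral is positive for $0<t\le2\varepsilon$. For larger $t$ it is at least $e^{-\mu\varepsilon}h(\varepsilon)-e^{-2\mu\varepsilon}\int_0^T|\dot h|$, which is positive for large $\mu$. □

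**3. The control problems and the splitting condition.** Following [1, §6], we adjoin to $[0,T]$ an atom $e$ of measure one, which carries the endpoint data. Call the resulting space $\Omega$. A control $u$ thus consists of a function $u(t)\in\mathbb R^k$ and a vector $u_e\in\mathbb R^{k_e}$. Similarly $v(t)\in\mathbb R^\ell$ and $v_e\in\mathbb R^{\ell_e}$. Inner products and norms of functions are those of $\mathcal L^2(\Omega)$. The states in $\mathbb R^n$ are given by
$$\begin{aligned}\dot x&=Ax+Bu+b,& x(0)&=B_eu_e+b_e,& x_e&:=x(T),\\ -\dot y&=A^*y+C^*v+c,& y(T)&=C_e^*v_e+c_e,& y_e&:=y(0).\end{aligned}$$
Let $\mathcal U$ and $\mathcal V$ be the sets of $\mathcal L^2$ controls with $u\in U$ and $v\in V$ a.e. on $\Omega$. The problems are
$$(\mathcal P)\qquad\text{minimize}\quad\mathcal F(u)=\langle p,u\rangle-\langle c,x\rangle+\tfrac12\|u\|_P^2+\int_\Omega\rho_{V,Q}(q-Cx-Du)\quad\text{over }\mathcal U,$$
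$$(\mathcal Q)\qquad\text{maximize}\quad\mathcal G(v)=\langle q,v\rangle-\langle b,y\rangle-\tfrac12\|v\|_Q^2-\int_\Omega\rho_{U,P}(B^*y+D^*v-p)\quad\text{over }\mathcal V.$$

The matrices are bounded and measurable in $t$, with $P,Q$ symmetric positive semidefinite. The sets $U,V$ are convex polyhedra that depend measurably on $t$ and have bounded measurable selections. The *linear terms* $b,c,p,q$ belong to $\mathcal L^2$. The effective domains of $\rho_{V,Q}$ and $\rho_{U,P}$ are denoted by $L$ and $K$. A control is *feasible* if its objective value is finite.

By *continuous data* we mean the setting of [1], where all these elements depend continuously on $t$. Continuous selections of $U$ and $V$ then exist [1, proof of Thm. 4.2]. In that setting $(\mathcal P^1)$ and $(\mathcal Q^1)$ denote the problems of [1], which have $\mathcal L^1$ controls.

Let $\mathcal F_d$ be the primal objective with $q$ replaced by $q+d$, where $d\in\mathcal L^2(\Omega)$. The function $\Phi(d)=\inf_{\mathcal U}\mathcal F_d$ is convex. Integration by parts gives $\langle x,C^*v+c\rangle=\langle y,Bu+b\rangle$. Interchanging optimization and integration [18, Thm. 14.60], first in $d$ and then in $u$, we obtain as in [1, Thm. 6.1] that
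$$\Phi^*(v)=-\mathcal G(v)\ \text{ for }v\in\mathcal V,\qquad\Phi^*(v)=\infty\ \text{ otherwise}. \tag{3.1}$$
In particular $\sup(\mathcal Q)=\Phi^{**}(0)$, and
$$\mathcal F_d(u)\ge\mathcal G(v)+\langle d,v\rangle\quad\text{for }u\in\mathcal U,\ v\in\mathcal V. \tag{3.2}$$
The pointwise maximizers and nearest points used below are measurable by [18, Chap. 14].

DEFINITION 3.1. Problem $(\mathcal P)$ *absorbs* a displacement $a\in\mathcal L^2(\Omega,\mathbb R^n)$ if there is $u\in\mathcal L^2$ such that
$$\dot x=A(x+a)+Bu,\quad x(0)=B_eu_e,\qquad u\in\operatorname{rc}U,\quad-C(x+a)-Du\in L\ \text{ a.e. on }\Omega. \tag{3.3}$$
Problem $(\mathcal Q)$ *absorbs* $a$ if there is $v\in\mathcal L^2$ such that
$$-\dot y=A^*(y+a)+C^*v,\quad y(T)=C_e^*v_e,\qquad v\in\operatorname{rc}V,\quad B^*(y+a)+D^*v\in K\ \text{ a.e. on }\Omega. \tag{3.4}$$
A *splitting* is a nondecreasing family of subspaces $S(t)\subset\mathbb R^n$, $0\le t\le T$, such that

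(i) $(\mathcal P)$ absorbs every $a$ with $a(t)\in S(t)$ a.e. and $a_e\in S(T)$;

(ii) $(\mathcal Q)$ absorbs every $a$ with $a(t)\perp S(t)$ a.e. and $a_e\perp S(0)$.

The linear terms play no part in this definition. It is also symmetric. Reverse time and replace
$$(A,B,C,D,P,Q,U,V,b,c,p,q)\quad\text{by}\quad(A^*,C^*,-B^*,-D^*,Q,P,V,U,c,-b,-q,-p). \tag{3.5}$$
The new primal problem minimizes $-\mathcal G$ and has state $y$. The new dual maximizes $-\mathcal F$ and has state $-x$. A splitting $S(t)$ becomes the splitting $S(T-t)^\perp$.

Let $\Pi(t)$ be the orthogonal projection onto $S(t)^\perp$. It is piecewise constant, and
$$\Pi(t)\Pi(\tau)=\Pi(t)\quad\text{for }\tau\le t. \tag{3.6}$$
With all data evaluated at $t$, define the polyhedra
$$M_t(\sigma,\xi,\omega)=\{(x,u)\mid u\in U,\ \sigma-Cx-Du\in L,\ \Pi x=\xi,\ \Pi(Ax+Bu)=\omega\}.$$
At the atom put
$$M_e(\sigma,\xi,\omega)=\{(x,u)\mid u\in U_e,\ \sigma-C_ex-D_eu\in L_e,\ \Pi(T)x=\xi,\ \Pi(0)B_eu=\omega\}.$$
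Each of these multifunctions has a polyhedral, hence closed, domain. By Hoffman's theorem [19] it is Lipschitzian on that domain in the Hausdorff distance.

We call $(\mathcal P)$ *uniform* relative to $S$ if these Lipschitz constants, and the constants in (2.4) for $V(t),Q(t)$, are essentially bounded in $t$. Uniformity of $(\mathcal Q)$ is defined through (3.5). When $(\mathcal P)$ is uniform, (2.5) shows that $u\in\mathcal U$ is feasible as soon as $q-Cx-Du\in L$ a.e.

PROPOSITION 3.2. (a) *If $A,B,C,D,P,Q,U,V$ are constant on $[0,T]$, both problems are uniform relative to every nondecreasing family $S$.*

(b) *If the data are continuous and the primal finiteness condition holds, that is, $L$ is the whole space throughout $\Omega$, then $S\equiv\mathbb R^n$ is a splitting and $(\mathcal P)$ is uniform and feasible.*

*Proof.* In (a) only finitely many constants are involved. In (b) the control $u=0$ satisfies (3.3), and (ii) concerns only $a=0$. The sets $M_t(\sigma,0,0)=\mathbb R^n\times U(t)$ do not depend on $\sigma$, and Proposition 2.1(b) applies. Every $u\in\mathcal U$ is then feasible. □

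**4. Time-invariant constraint systems.** Consider on $[0,T]$ a system with constant matrices,
$$\dot x=Ax+Bu,\qquad w(x,u):=E_1x+E_2u\ge0. \tag{4.1}$$
A *trajectory* is a pair $(x,u)$ satisfying (4.1) a.e., with $x$ absolutely continuous and $u\in\mathcal L^1$. Let $W$ be the subspace of all $\xi$ such that both $\xi$ and $-\xi$ are initial points of trajectories. Let $Z$ be the set of indices $i$ such that $w_i=0$ a.e. along every trajectory from $0$.

The subspaces
$$N_0=\mathbb R^n,\qquad N_{j+1}=\{\xi\mid A\xi+Bu\in N_j\text{ and }w_Z(\xi,u)=0\text{ for some }u\}$$
decrease to a limit $N$ in at most $n$ steps. Choosing $u$ on a basis of $N$, we get a matrix $\Theta$ with
$$(A+B\Theta)N\subset N,\qquad w_Z(\xi,\Theta\xi)=0\quad\text{for }\xi\in N. \tag{4.2}$$
Finally set
$$\Gamma=\{(\xi,u)\mid A\xi+Bu\in N,\ w(\xi,u)\ge0,\ w_Z(\xi,u)=0\},$$
and let $X$ be the projection of $\Gamma$ on the state space. Then $X$ is a polyhedral cone contained in $N$. It records the state constraints of the system, including equations that are only implicit.

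To compute $Z$ and $W$, call $(x,u)$ a *$\xi$-pair* if $x$ and $u$ are proper rational vectors with
$$\lambda(x-\xi)=Ax+Bu,\qquad w(x,u)\ge0\quad\text{in }\mathbb R(\lambda). \tag{4.3}$$

PROPOSITION 4.1. (a) *An index $i$ belongs to $Z$ if and only if $w_i=0$ for every $0$-pair. There is a continuous trajectory from $0$ along which $w_i(t)>0$ for all $i\notin Z$ and $t\in(0,T]$.*

(b) *Every trajectory from $0$ has $(x(t),u(t))\in\Gamma$ a.e. and $x(t)\in X$ for all $t$. Moreover $W\subset X\cap-X$.*

(c) *A vector $\xi$ belongs to $W$ if and only if a $\xi$-pair and a $(-\xi)$-pair exist.*

*Proof.* (a) Let $Z_0$ be the set of indices for which $w_i=0$ in every $0$-pair. A finite sum of $0$-pairs has $w_i>0$ for all $i\notin Z_0$. Multiply it by $\lambda/(\lambda-\mu)$ with $\mu$ large, and apply it to the function $1$. By Proposition 2.3 this gives a continuous trajectory from $0$ with $w_i(t)>0$ for $i\notin Z_0$ and $t>0$.

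Now let $i\in Z_0$ and $H=E_1(\lambda I-A)^{-1}B+E_2$. Any rational vector can be made proper by a factor $\lambda^{-j}$, so $Hu\ge0$ implies $(Hu)_i=0$. Farkas' lemma gives a proper $\pi\ge0$ with $H^*\pi=0$ and $\pi_i>0$. Multiply $\pi$ by $\lambda/(\lambda-\mu)$ with $\mu$ large. A trajectory from $0$ has $w=H[u]$, hence $\sum_j\pi_j[w_j]=0$. All terms are nonnegative and $\pi_i$ has a positive kernel, so $w_i=0$ a.e. Thus $Z_0=Z$.

(b) Take any trajectory with $w_Z=0$. If $x(t)\in N_j$ for all $t$, then $\dot x(t)\in N_j$ a.e. Hence $x(t)\in N_{j+1}$ a.e., and by continuity everywhere. It follows that $(x,u)\in\Gamma$ a.e., and that $x(t)\in X$ for all $t$ because $X$ is closed. This applies to trajectories from $0$. It also applies to trajectories from $\xi$ and $-\xi$ when $\xi\in W$, since their sum starts at $0$.

(c) Given a trajectory from $\xi$, put $(x_\lambda,u_\lambda)=\lambda\int_0^Te^{-\lambda t}(x,u)\,dt$. These vectors are $o(\lambda)$ by dominated convergence. They satisfy (4.3) except for an error $\lambda e^{-\lambda T}x(T)$ in the equation. Proposition 2.2 yields a $\xi$-pair.

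Conversely, let $(x^\pm,u^\pm)$ be $(\pm\xi)$-pairs. Then
$$(x,u)=\frac{\lambda}{\lambda-\mu}(x^+,u^+)+\frac\mu\lambda\cdot\frac\lambda{\lambda-\mu}(x^-,u^-) \tag{4.4}$$
is a $\xi$-pair. For large $\mu$, each component of $w(x,u)$ acts as a positivity-preserving operator by Proposition 2.3. Hence $(x[1],u[1])$ is a trajectory from $\xi$. The same argument applies to $-\xi$. □

PROPOSITION 4.2. *Let $0<\tau<T$, and let $a\in\mathcal L^2[0,T]$ take values in $W$ on $[0,\tau]$ and in $X\cap-X$ on $(\tau,T]$. Then there is $u\in\mathcal L^2$ with*
$$\dot x=A(x+a)+Bu,\qquad x(0)=0,\qquad w(x+a,u)\ge0\ \text{ a.e.}$$

*Proof.* Solutions can be added. It is therefore enough to treat $a=\varphi\xi$ with $0\le\varphi\in\mathcal L^2$, where either $\xi\in W$, or $\xi\in X$ and $\varphi=0$ on $[0,\tau]$.

In the first case take the pair (4.4). The state $(x-\xi)[\varphi]$ and the control $u[\varphi]$ have the required properties.

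In the second case choose $(\xi,u_\xi)\in\Gamma$ and use the feedback $u=\Theta x+\varphi u_\xi$. Then
$$\dot x=(A+B\Theta)x+\varphi\,(A\xi+Bu_\xi),\qquad w(x+a,u)=\varphi\,w(\xi,u_\xi)+w(x,\Theta x).$$
By (4.2), $x$ stays in $N$. The term $w(x,\Theta x)$ is bounded, vanishes on $[0,\tau]$, and has zero components in $Z$. Adding a large multiple of the trajectory in Proposition 4.1(a) makes all components nonnegative. □

A *type* is a list $\Sigma=(A,B,C,D,P,Q,U_0,V_0)$ of constant matrices as in §3 and polyhedral convex cones $U_0,V_0$. It determines $L=(V_0\cap\operatorname{nl}Q)^\circ$ and $K=(U_0\cap\operatorname{nl}P)^\circ$. It also determines two systems of the form (4.1):
$$\dot x=Ax+Bu,\qquad u\in U_0,\quad-Cx-Du\in L, \tag{4.5}$$
$$\dot y=A^*y+C^*v,\qquad v\in V_0,\quad B^*y+D^*v\in K. \tag{4.6}$$
The second is the dual system in reversed time. From now on $w,W,Z,N,\Gamma,X$ refer to (4.5), and primed letters refer to (4.6). The criterion to be established is
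$$X^\circ\subset W'\quad\text{and}\quad(X')^\circ\subset W. \tag{4.7}$$
In words, each system must be able to start, with either sign, from every normal to the state constraints of the other.

By Proposition 4.1, condition (4.7) does not depend on $T$, and it can be tested in finitely many steps. One finds $Z$ and $Z'$ by linear programming over $\mathbb R(\lambda)$ and then computes generators of the two polar cones. For each generator, with each sign, one checks whether the relations (4.3) of the other system have a solution of proper $\ell_1$ norm. This is again a linear program.

**5. Special cases.** The following examples indicate the scope of the splitting condition. The assertions about gaps for general data anticipate §6.

*Example* 5.1. (*Mixed constraints that leave the state free.*) Suppose the coefficients are constant and $L_e$ is the whole space. Suppose also that for every $\xi$ some $u\in\operatorname{rc}U$ satisfies $-C\xi-Du\in L$. Choosing such controls for the coordinate vectors and their negatives gives a piecewise linear selection $u(\xi)$. The feedback $u(x+a)$ absorbs every $a$, so $S\equiv\mathbb R^n$ is a splitting. This case goes beyond [1] but is close to the Bolza theory in [6].

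*Example* 5.2. (*A gap.*) Minimize $\max\{0,1-x(T)\}$ subject to $\dot x=u\ge0$, $x(0)=0$ and $x(t)\le0$. The optimal value is $1$. The dual maximizes $v_e\in[0,1]$ subject to $\dot y=v\ge0$, $y(T)=v_e$ and $y(t)\le0$. Its value is $0$. Here $X=W'=\{0\}$, so (4.7) fails.

*Example* 5.3. (*No attainment on either side.*) Minimize $\frac12\int_0^T[u_2^2+(1-x_1)^2]\,dt$ subject to
$$\dot x_1=u_1,\qquad\dot x_2=x_1+u_2,\qquad x(0)=0,\qquad x_2(t)=0 .$$
Here $U=V=\mathbb R^2$, $B=C=I$, $D=0$, $P=\operatorname{diag}(0,1)$ and $Q=\operatorname{diag}(1,0)$. The dual maximizes $\int_0^T[v_1-\frac12v_1^2-\frac12y_2^2]\,dt$ subject to
$$-\dot y_1=y_2+v_1,\qquad-\dot y_2=v_2,\qquad y(T)=0,\qquad y_1(t)=0 .$$
Both values equal $T/4$. Attainment would require $x_1\equiv\frac12$ or $y_2\equiv-\frac12$, which the endpoint conditions forbid. Neither state constraint set has an interior point. Nevertheless (4.7) holds, because $X=W$ is the first coordinate axis and $X'=W'$ is the second. So no change in the linear terms can create a gap.

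*Example* 5.4. (*A splitting that must move.*) Keep $P,Q,D$ from Example 5.3 and add a state with $\dot x_3=x_2$. Take $Cx=(x_2,x_3)$, $U=\mathbb R_+\times\mathbb R$ and $V=\mathbb R\times\mathbb R_+$. The systems (4.5) and (4.6) are
$$\begin{aligned}&\dot x_1=u_1\ge0,&&\dot x_2=x_1+u_2,&&\dot x_3=x_2,&&x_3\ge0,\\&\dot y_3=v_2\ge0,&&\dot y_2=y_3+v_1,&&\dot y_1=y_2,&&y_1\le0.\end{aligned}$$
Thus $X=\{x_3\ge0\}$ and $X'=\{y_1\le0\}$, while $W$ is the first axis and $W'$ is the third. Condition (4.7) holds. Without endpoint controls, a constant splitting would satisfy $S\subset W$ and $S^\perp\subset W'$, as one sees by taking $a$ constant. This is impossible in $\mathbb R^3$. If the control $u_2$ is deleted, $W$ shrinks to $\{0\}$ and (4.7) fails.

**6. Duality theorems.** The proof of duality repairs nearly feasible controls. Absorption in $(\mathcal Q)$ gives compactness for the component of the primal motion orthogonal to $S$. Absorption in $(\mathcal P)$ corrects the remaining component, which need not converge.

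Fix a splitting $S$. For $u\in\mathcal U$ define $\omega(u)\in\mathcal L^2(\Omega)$ by
$$\omega(u)(t)=\Pi(t)(Ax+Bu)(t),\qquad\omega(u)_e=\Pi(0)B_eu_e .$$
For any $\omega\in\mathcal L^2(\Omega,\mathbb R^n)$ put
$$\xi_\omega(t)=\Pi(t)\Big[\omega_e+b_e+\int_0^t(\omega+b)\,d\tau\Big],\qquad(\xi_\omega)_e=\xi_\omega(T).$$
By (3.6), $\Pi(t)x(t)=\xi_{\omega(u)}(t)$. Consequently
$$\mathcal F_d(u)<\infty\quad\Longrightarrow\quad(x,u)\in M(q+d,\xi_{\omega(u)},\omega(u))\ \text{ a.e. on }\Omega. \tag{6.1}$$
Call $\bar\omega$ *admissible* if $M(q,\xi_{\bar\omega},\bar\omega)\ne\emptyset$ a.e. on $\Omega$.

PROPOSITION 6.1. *Let $(\mathcal P)$ be uniform. There is a constant $\gamma$ with the following property. If $\bar\omega$ is admissible, $u\in\mathcal U$ and $\mathcal F_d(u)<\infty$, then $(\mathcal P)$ has a feasible control $u'$ with*
$$\|u'-u\|\le\gamma\delta,\qquad\text{where }\delta=\|d\|+\|\omega(u)-\bar\omega\| .$$

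*Proof.* At each point of $\Omega$ let $(\tilde x,\tilde u)$ be the element of $M(q,\xi_{\bar\omega},\bar\omega)$ nearest to $(x,u)$. By (6.1) and uniformity, $\|\tilde x-x\|+\|\tilde u-u\|=O(\delta)$. The new pair satisfies the pointwise constraints but perhaps not the dynamics. Put
$$\hat x(t)=B_e\tilde u_e+b_e+\int_0^t(A\tilde x+B\tilde u+b)\,d\tau,\qquad\hat x_e=\hat x(T),\qquad a=\hat x-\tilde x .$$
Then $\|\hat x-x\|=O(\delta)$, so $\|a\|=O(\delta)$. By (3.6) and the definition of $M$,
$$\Pi(t)\hat x(t)=\xi_{\bar\omega}(t)=\Pi(t)\tilde x(t)\ \text{ a.e.},\qquad\Pi(T)\hat x_e=\Pi(T)\tilde x_e .$$
Hence $a(t)\in S(t)$ a.e. and $a_e\in S(T)$.

The multifunction assigning to each such displacement its solutions of (3.3) has a closed convex cone as its graph. By Definition 3.1(i) it is nonempty-valued on a Hilbert space. Robinson's theorem [20] states that a closed convex process between Banach spaces with full domain has finite norm. So (3.3) has a solution $(x^a,u^a)$ with $\|u^a\|=O(\|a\|)$.

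The control $u'=\tilde u+u^a$ belongs to $\mathcal U$. Differentiation shows that its state is $x'=\hat x+x^a=\tilde x+(x^a+a)$. Therefore
$$q-Cx'-Du'=(q-C\tilde x-D\tilde u)+(-C(x^a+a)-Du^a)\in L\quad\text{a.e. on }\Omega,$$
and $u'$ is feasible. None of the constants depends on $u$, $d$ or $\bar\omega$. □

The controls to be repaired may be unbounded in norm. The next estimate is independent of their size.

PROPOSITION 6.2. *Let $(\mathcal P)$ be uniform, with $\nu=\inf(\mathcal P)$ finite. There is a constant $\gamma$ such that for all $u\in\mathcal U$, all $d$ and all feasible $u'$,*
$$\mathcal F_d(u)\ge\nu-\gamma(\delta+\delta^2),\qquad\text{where }\delta=\|d\|+\|u-u'\| .$$

*Proof.* Fix a feasible $u^0$. Let $v^0$ and $v'$ be the pointwise maximizers $v_s$ for the residuals $s=q-Cx-Du$ of $u^0$ and $u'$. They lie in $\mathcal L^2$ by (2.5). The midpoint of $u^0$ and $u'$ costs at least $\nu$, so (2.3) gives
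$$\tfrac14\|u'-u^0\|_P^2+\tfrac14\|v'-v^0\|_Q^2\le\mathcal F(u')+\mathcal F(u^0)-2\nu .$$
Put $\Delta=\mathcal F(u')-\nu$. By (2.4), $\|Pu'\|+\|v'\|\le\gamma_1(1+\sqrt\Delta)$. Now (2.2) and the gradient inequality for the $P$ term yield
$$\mathcal F_d(u)\ge\nu+\Delta-\gamma_2(1+\sqrt\Delta)\,\delta\ge\nu-\gamma_2\delta-\tfrac14\gamma_2^2\delta^2,$$
with $\gamma_1,\gamma_2$ independent of $u,u',d$. □

THEOREM 6.3 (Duality). *Let $S$ be a splitting.*

(a) *If $(\mathcal P)$ and $(\mathcal Q)$ are uniform relative to $S$, then*
$$\inf(\mathcal P)=\sup(\mathcal Q)\quad\text{unless both problems are infeasible.} \tag{6.2}$$

(b) *If $S\equiv\mathbb R^n$ and $(\mathcal P)$ is uniform and feasible, then $\inf(\mathcal P)=\max(\mathcal Q)<\infty$. If $S\equiv\{0\}$ and $(\mathcal Q)$ is uniform and feasible, then $\min(\mathcal P)=\sup(\mathcal Q)>-\infty$.*

(c) *For continuous data, the conclusions of* (a) *and* (b) *hold also for $(\mathcal P^1)$ and $(\mathcal Q^1)$, with the same optimal values.*

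*Proof.* (a) By symmetry we may suppose that $(\mathcal Q)$ has a feasible control $\bar v$, with state $\bar y$. By (3.2) we may also suppose $\sup(\mathcal Q)<\infty$. The convex function $\Phi$ has a continuous affine minorant, so $\Phi^{**}$ is its lower semicontinuous hull. Hence there are $u^j\in\mathcal U$ and $d^j$ with
$$d^j\to0,\qquad\mathcal F_{d^j}(u^j)\le\sup(\mathcal Q)+1/j. \tag{6.3}$$

We claim that the sequence $\omega(u^j)$ is bounded. It lies in the Hilbert space of displacements described in Definition 3.1(ii). Take any $a$ in that space and a solution $(y^a,v^a)$ of (3.4). Replace $p$ by $p-B^*a$ on $\Omega$, and $c$ by $c+A^*a$ on $[0,T]$. This changes $\mathcal F_d(u)$ into $\mathcal F_d(u)-\langle a,\omega(u)\rangle$.

In the modified dual problem the control $v=\bar v+v^a\in\mathcal V$ has state $\bar y+y^a$. The argument of $\rho_{U,P}$ is
$$(B^*\bar y+D^*\bar v-p)+(B^*(y^a+a)+D^*v^a)\in K .$$
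Since $(\mathcal Q)$ is uniform, the modified objective value $\mathcal G^a(v)$ is finite. Inequality (3.2) for the modified problems reads
$$\langle a,\omega(u^j)\rangle\le\mathcal F_{d^j}(u^j)-\mathcal G^a(v)-\langle d^j,v\rangle .$$
The right side is bounded above in $j$. The uniform boundedness principle proves the claim.

The mapping $\omega(\cdot)$ is affine, and $\mathcal F_d(u)$ is jointly convex in $(u,d)$. By weak compactness and Mazur's lemma we can replace each $(u^j,d^j)$ by a convex combination of later terms so that (6.3) persists and $\omega(u^j)\to\bar\omega$ in norm. Along a subsequence the arguments of $M$ in (6.1) converge a.e. The domain of each $M_t$, and of $M_e$, is closed, so $\bar\omega$ is admissible.

Proposition 6.1 now provides feasible controls whose distance from $u^j$ tends to $0$. In particular $\inf(\mathcal P)$ is finite. Proposition 6.2 and (6.3) give
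$$\inf(\mathcal P)\le\liminf_j\mathcal F_{d^j}(u^j)\le\sup(\mathcal Q).$$
The opposite inequality follows from (3.2).

(b) By symmetry it suffices to treat $S\equiv\mathbb R^n$. If $\inf(\mathcal P)=-\infty$, every $v\in\mathcal V$ attains the value $-\infty$. Suppose $\Phi(0)=\inf(\mathcal P)$ is finite. Here $\omega(u)=0$ for all $u$, and $\bar\omega=0$ is admissible by (6.1). Propositions 6.1 and 6.2 give
$$\Phi(d)\ge\Phi(0)-\gamma(\|d\|+\|d\|^2)\quad\text{for all }d.$$
Apply this to $\theta d$, use convexity and let $\theta\downarrow0$. The result is $\Phi(d)\ge\Phi(0)-\gamma\|d\|$. By the Hahn–Banach theorem $\Phi$ has a subgradient $v$ at $0$. Then (3.1) shows that $v\in\mathcal V$ and $\mathcal G(v)=\Phi(0)$.

(c) By [1, Thm. 6.2],
$$\inf(\mathcal P)\ge\inf(\mathcal P^1)\ge\sup(\mathcal Q^1)\ge\sup(\mathcal Q).$$
It remains to show, in case (a), that feasibility of $(\mathcal P^1)$ implies that of $(\mathcal P)$. The dual statement then follows by symmetry. Primal feasibility does not involve $p$. So choose a continuous $v\in\mathcal V$ and redefine $p=B^*y+D^*v$. This makes $(\mathcal Q)$ feasible, and (a) gives $\inf(\mathcal P)=\sup(\mathcal Q)\le\inf(\mathcal P^1)<\infty$. □

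By Proposition 3.2(b), parts (b) and (c) contain the equalities and the attainment asserted in [1, Thm. 6.3], with optimal controls in $\mathcal L^2$. The weak compactness of level sets in that theorem does not extend to general splittings, as Example 5.3 shows.

COROLLARY 6.4. *Let the data be continuous and the hypotheses of Theorem* 6.3(a) *hold. Feasible controls $u$ and $v$ solve $(\mathcal P^1)$ and $(\mathcal Q^1)$ if and only if they satisfy the instantaneous and endpoint saddle point conditions of* [1, Thm. 6.5].

*Proof.* The optimal values agree, so the optimal pairs are the global saddle points [1, Thm. 6.2]. These are characterized in [1, Thm. 6.5]. □

We turn to the converse. For a type $\Sigma$, let $\mathcal C(\Sigma)$ be the class of all pairs $(\mathcal P),(\mathcal Q)$ on $[0,T]$ having the matrices of $\Sigma$ and constant polyhedra $U,V$ with $\operatorname{rc}U=U_0$ and $\operatorname{rc}V=V_0$. The linear terms are arbitrary in $\mathcal L^2$. The endpoint data are arbitrary, except that $\rho_{V_e,Q_e}$ and $\rho_{U_e,P_e}$ must be finite everywhere. This allows, for instance, a fixed initial state and a penalized terminal state.

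THEOREM 6.5 (Exact Criterion). *For every type $\Sigma$ the following are equivalent.*

(a) *Every pair in $\mathcal C(\Sigma)$ satisfies* (6.2).

(b) *$X^\circ\subset W'$ and $(X')^\circ\subset W$.*

(c) *Every pair in $\mathcal C(\Sigma)$ has a splitting.*

*If $P=0$ and $Q=0$, or if $U_0$ and $V_0$ are subspaces, they are also equivalent to:*

(d) *$\inf(\mathcal P^1)=\sup(\mathcal Q^1)$ for every pair in $\mathcal C(\Sigma)$ such that $b,c,p,q$ vanish on $[0,T]$ and both problems are feasible.*

*Proof.* Assume (b). Put $S(t)=W$ for $t\le T/2$ and $S(t)=X\cap-X$ for $t>T/2$. This family is nondecreasing by Proposition 4.1(b). From (b) we have
$$(X\cap-X)^\perp=\operatorname{span}X^\circ\subset W',\qquad W^\perp\subset X'\cap-X' .$$
Proposition 4.2, applied to (4.5) and to (4.6), therefore gives (3.3) and (3.4) on $[0,T]$ with $u_e=0$ and $v_e=0$. The conditions at $e$ hold because $L_e$ and $K_e$ are whole spaces. Thus (b) implies (c). By Proposition 3.2(a) and Theorem 6.3, (c) implies (a) and (d).

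For the remaining implications we take $U=U_0$ and $V=V_0$. By symmetry it is enough to derive $X^\circ\subset W'$.

*Test problems.* For $\eta\in\mathbb R^n$ consider the pair whose linear terms vanish on $[0,T]$ and whose endpoint data are
$$k_e=0,\quad b_e=c_e=0,\quad V_e=[0,1],\quad Q_e=0,\quad q_e=1,\quad C_ex=\eta\cdot x .$$
Then $x(0)=0$ and $y(T)=v_e\eta$. The primal objective is
$$f(u,-Cx-Du)+\max\{0,1-\eta\cdot x(T)\},\qquad f(u,s)=\int_0^T\big[\tfrac12|u|_P^2+\rho_{V,Q}(s)\big]\,dt .$$
The functional $f$ is nonnegative, convex and positively homogeneous of degree two, so $\sqrt f$ is subadditive. Also $\mathcal F(0)=1$, $\mathcal G(0)=0$ and $\mathcal G(v)\le v_e$.

If $\eta\in X^\circ$, the primal value is $1$ by Proposition 4.1(b). If $\eta$ starts no trajectory of (4.6), then every feasible $v$ has $v_e=0$, and the dual value is $0$. Both observations hold for $\mathcal L^1$ and for $\mathcal L^2$ controls. So under either (a) or (d), using also the symmetry (3.5),
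$$\text{each }\eta\in X^\circ\text{ starts a trajectory of (4.6), and each }\xi\in-(X')^\circ\text{ starts one of (4.5).} \tag{6.4}$$
If $U_0$ and $V_0$ are subspaces, then so is $X$, and (6.4) already gives $X^\circ\subset W'$.

In the other cases suppose that $\eta\in X^\circ\setminus W'$. By (6.4), $-\eta$ starts no trajectory of (4.6). The test pair for $-\eta$ has dual value $0$, and hence primal value $0$. Thus
$$\text{there are trajectories of (4.5) from }0\text{ with }\eta\cdot x(T)<-\tfrac12\text{ and }f\text{ arbitrarily small.} \tag{6.5}$$
Under (a) their controls lie in $\mathcal L^2$. We derive a contradiction in each case.

(a) *implies* (b). By scaling in (6.5), choose trajectories $(x^j,u^j)$ from $0$ with $f\le4^{-j}$ and $\eta\cdot x^j(T)<-j$, for $j\ge1$. Let $\chi_j$ be the characteristic function of an interval $[T-\varepsilon_j,T]$ so short that $\eta\cdot x^j<-j$ on it and $\|\chi_jx^j\|+\|\chi_ju^j\|\le2^{-j}$ in $\mathcal L^2[0,T]$. Put
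$$(\bar x,\bar u)=\sum_{j\ge1}\chi_j\,(x^j,u^j).$$
This pair is square-integrable and lies in $\Gamma$ a.e. Since $\eta\cdot x^j\le0$ for every $j$, the function $\eta\cdot\bar x$ is essentially unbounded below.

Consider the member of $\mathcal C(\Sigma)$ with no endpoint controls and with
$$b_e=c_e=0,\qquad p=0,\quad c=0,\qquad b=B\bar u,\quad q=C\bar x .$$
Suppose $u$ is feasible, with state $x$. Then $w(x-\bar x,u)\ge0$. Adding $w(\bar x,\bar u)\ge0$ shows that $(x,u+\bar u)$ is a trajectory of (4.5) from $0$, so it lies in $\Gamma$ a.e. Apart from $w\ge0$, the conditions defining $\Gamma$ are linear. Subtraction therefore gives $(x-\bar x,u)\in\Gamma$. Hence $\eta\cdot x\le\eta\cdot\bar x$ a.e., which is impossible for continuous $x$. Thus $\inf(\mathcal P)=\infty$.

Now truncate the series defining $b$ and $q$ after $m$ terms. For the truncated data, the control $\sum_{j\le m}(1-\chi_j)u^j$ has state $\sum_{j\le m}x^j$ and residual $\sum_{j\le m}(1-\chi_j)(-Cx^j-Du^j)$. Its cost is at most $(\sum_j2^{-j})^2=1$. By weak duality the truncated dual objective is at most $1$ at every $v\in\mathcal V$. Letting $m\to\infty$ with $v$ fixed gives $\mathcal G(v)\le1$. Since $\mathcal G(0)=0$, we have $0\le\sup(\mathcal Q)\le1$. This contradicts (a).

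(d) *implies* (b) *when $P=0$ and $Q=0$.* Now $K=U_0^\circ$ and $L=V_0^\circ$. Hence the bilinear form
$$\beta=y\cdot(Ax+Bu)-x\cdot(A^*y+C^*v)=u\cdot(B^*y+D^*v)-v\cdot(Cx+Du) \tag{6.6}$$
is nonpositive whenever $w(x,u)\ge0$ and $w'(y,v)\ge0$. When the equation in (4.6) is run backward from $T$, we have $\beta=\frac d{dt}(x\cdot y)$. We claim that
$$x(T)\perp N'\quad\text{for every trajectory of (4.5) from }0. \tag{6.7}$$

Pair such a trajectory with the trajectory of (4.6) given by Proposition 4.1(a), run backward from $T$. The integral of $\beta$ is zero, so $\beta=0$ a.e. At any $t<T$ the dual pair can be perturbed with either sign, in any direction satisfying $w'_{Z'}=0$, without violating $w'\ge0$. So for a.e. $t$ the form $\beta((x(t),u(t)),\cdot)$ vanishes on all such directions. By (4.2), each $\zeta\in N'$ is the value at $T$ of a backward solution with $w'_{Z'}=0$. Integrating $\beta$ along it gives $x(T)\cdot\zeta=0$, which proves (6.7).

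Since $X'\subset N'$, we have $(N')^\perp\subset W$ by (6.4). Also $W\subset X\cap-X$, which is orthogonal to $\eta$. Thus $\eta\cdot x(T)=0$ for every trajectory from $0$, contrary to (6.5). □

COROLLARY 6.6. *Let $P=0$, $Q=0$, $U_0=\mathbb R^k_+$ and $V_0=\mathbb R^\ell_+$. Then conditions* (a)–(d) *of Theorem* 6.5 *are equivalent to the rank condition* (1.1).

*Proof.* Take $w=(u,Cx+Du)$ and $w'=(-B^*y-D^*v,v)$, so that $\beta=-w\cdot w'$ in (6.6). Tucker's theorem [21], a consequence of Farkas' lemma, holds over any ordered field. It states that for a matrix $G$ there are nonnegative vectors $(z,Gz)$ and $(-G^*z',z')$ with complementary supports. Vectors of these two forms are always orthogonal, so complementary supports are necessarily the largest possible. For $G=D$ the support of $(z,Dz)$ thus consists of the columns in $\alpha$ and the rows outside $\alpha'$.

With $\bar D^+$ the pseudoinverse, put
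$$\tilde A=A-\bar B\bar D^+\bar C,\qquad\tilde B=\bar B(I-\bar D^+\bar D),\qquad\tilde C=(I-\bar D\bar D^+)\bar C .$$
Compute the rank of $\begin{bmatrix}A-\lambda I&\bar B\\\bar C&\bar D\end{bmatrix}$ in two ways, eliminating first $A-\lambda I$ or first the invertible part of $\bar D$. This shows that the two sides of (1.1) differ by the rank of $\tilde C(\lambda I-\tilde A)^{-1}\tilde B$. Hence (1.1) holds if and only if some subspace $S$ satisfies
$$\tilde AS\subset S,\qquad\operatorname{range}\tilde B\subset S\subset\operatorname{nl}\tilde C. \tag{6.8}$$

Assume (6.8), and let $z$ be Tucker's vector for $D$. For $\xi\in S$ put $u(\xi)=-\bar D^+\bar C\xi+\gamma|\xi|z$, where the first term is extended by zeros outside $\alpha$. The rows of $C\xi+Du(\xi)$ in $\alpha'$ vanish. For large $\gamma$ it follows that $w(\xi,u(\xi))\ge0$. Also $A\xi+Bu(\xi)\in\tilde A\xi+\operatorname{range}\tilde B\subset S$. The Lipschitz feedback $u(x+a)$ therefore absorbs every displacement in $S$. The transpose of (6.8) gives the same for $(\mathcal Q)$ and $S^\perp$. Thus (c) holds.

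Conversely, assume (b) and let $S=(N')^\perp$. Then $S\subset W\subset X\cap-X\subset N$. Let $(\xi,u)$ be the value at $T$ of the trajectory in Proposition 4.1(a). By (6.7), $\xi\in S$, so $(-\xi,u')\in\Gamma$ for some $u'$. For $z=u+u'$ the vector $w(0,z)$ is nonnegative, and its support is the complement of $Z$. Symmetrically, some $w'(0,z')\ge0$ has as its support the complement of $Z'$.

By Proposition 4.1(a) and Tucker's theorem for $G=D+C(\lambda I-A)^{-1}B$, the sets $Z$ and $Z'$ are complementary. Hence $z,z'$ are Tucker vectors for $D$. The equation $w_Z(\xi,u)=0$ therefore says that $u$ is supported in $\alpha$ and $\bar C\xi+\bar Du_\alpha=0$. In particular $S\subset N\subset\operatorname{nl}\tilde C$.

Finally let $\xi\in S$ and $w_Z(\xi,u)=0$. For $\zeta\in N'$ choose $v$ with $w'_{Z'}(\zeta,v)=0$ and $A^*\zeta+C^*v\in N'$. Then $w\cdot w'=0$, and (6.6) gives $\zeta\cdot(A\xi+Bu)=0$. So $A\xi+Bu\in S$. The choice $\xi=0$ yields $\operatorname{range}\tilde B\subset S$, and the choice $u_\alpha=-\bar D^+\bar C\xi$ yields $\tilde AS\subset S$. This proves (6.8). □

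The converse has limits. Theorem 6.5 concerns a whole class of problems, and an individual pair may have no gap although (4.7) fails. Outside the two cases covered by (d), the counterexample may use unbounded linear terms and have one infeasible problem. We do not claim that (4.7) remains necessary there if only continuous data, or only feasible pairs, are admitted. For time-varying coefficients and for hard endpoint constraints we have proved sufficiency only.
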